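# Forks or Fresh Seeds? The Compute Needed to Evaluate a Training Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

A conclusion about a training procedure requires averaging over the randomness of training, which is usually done by paying for many independent runs. A run can also be *forked*: resumed from a stored checkpoint with new randomness, at lower cost. We determine how much forking can save. For every procedure with a bounded score, we find the minimum compute needed for a finite-sample confidence interval on the expected score, up to absolute constants and among all adaptive strategies. The standard deviation across seeds is replaced by an explicit martingale norm, which records when, and from which checkpoints, the score is decided.

We then consider strategies that see only final scores and know nothing about the procedure. Suppose fine-tuning costs a fraction $c$ of a full run and the target precision is $\epsilon$. One such strategy is optimal on every pre-training and fine-tuning procedure when $c^2\le\epsilon$. Otherwise it loses a factor of order $(c^2/\epsilon)^{1/3}$, and this loss is unavoidable. A second strategy handles forks at arbitrary times. Finally, we prove that for a yes/no outcome, forking based on scores alone never reduces the number of trained models by more than a constant factor.

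## 1 Introduction

Sellam et al. (2022) distinguish a trained *artifact* from the *procedure* that produced it. The distinction matters because models trained with different seeds can behave very differently (Dodge et al., 2020; D'Amour et al., 2020). To support conclusions about the BERT procedure, Sellam et al. released 25 independent pre-training runs and 140 intermediate checkpoints. They also proposed the Multi-Bootstrap for measuring the uncertainty in an average over such runs.

Their method applies once the runs have been paid for, and each run took about 1,728 TPU-hours. It leaves open which runs are worth paying for. An experimenter can start a new seed, fine-tune an existing model again, or resume pre-training from any checkpoint, and each choice can depend on earlier results. Forks are cheaper than new seeds, but their results are correlated, to a degree that is unknown and varies between checkpoints.

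This paper determines the cost of the best such experiment. Our contributions are:

- We give matching upper and lower bounds on the compute needed to estimate the expected score of every procedure (Theorem 1). The constants do not depend on the number of training steps.
- For pre-training followed by fine-tuning, we give a strategy that uses only final scores and attains this optimum whenever $c^2\le\epsilon$. We find the exact order of the worst-case loss outside that range (Theorem 2).
- For forks at arbitrary times, we present Multi-Fork, which learns where to fork at a constant-factor overhead (Theorem 3).
- We prove that strategies using only scores need the usual binomial number of trained models, up to a constant, on every procedure with a yes/no outcome (Theorem 4).

**Additional Related Work.** Dagum et al. (2000) settled the problem for independent runs, in a formulation with relative error. Theorem 1 is the counterpart of their result when checkpoints can be resumed.

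The closest work on forking is Kahalé (2020). He reduces variance by re-simulating only the last steps of a Markov chain, optimizes a re-simulation schedule that does not depend on the state, and gives explicit schedules that lose a logarithmic factor. Our quantity $H_1$ below is of the same kind as his variance bound. Theorem 3 attains it with finite-sample confidence and no prior knowledge, and we add lower bounds against adaptive strategies.

Forking is known as splitting in simulation (Kahn & Harris, 1951), where it is normally guided by a function of the state (L'Ecuyer et al., 2007). Allocation in proportion to standard deviations is classical (Cochran, 1977), and can be learned for a fixed set of strata (Carpentier et al., 2015). Expressions like our $H_3$ arise as optimal variances of weighted-ensemble methods (Aristoff & Zuckerman, 2020; Webber et al., 2020). Lee & Valiant (2021) study a related adaptive problem, estimating the fraction of coins of one type in a mixture. Borrowed proof techniques are credited where they are used.

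## 2 Setup Description

### 2.1 Training

**Procedures.** A procedure $P$ has $T$ steps. Step $t$ draws a state $X_t$ in a Euclidean space from a kernel $P_t(\cdot\mid X_1,\dots,X_{t-1})$. A step may be an initialization, one gradient update, or a whole stage of training. A *checkpoint* at time $t$ is a history $(X_1,\dots,X_t)$. A finished run has a score $Y=f(X_1,\dots,X_T)\in[0,1]$, where $f$ is part of the procedure. We want to estimate $\theta=\mathbb E Y$, and we write $\sigma^2=\operatorname{Var}Y$.

**Costs.** Step $t$ has a known cost $d_t>0$. We measure compute in full runs, so $\sum_t d_t=1$. Finishing from time $t$ costs $c_t=\sum_{s>t}d_s$.

**Strategies.** A strategy repeatedly selects a stored checkpoint, possibly the empty one, and continues it with fresh randomness. Its choices may be adaptive and randomized. It eventually returns an estimate $\hat\theta$.

Fix $0<\epsilon\le1/20$ and $0<\delta\le1/4$. A strategy is *valid* if, on every procedure with these step costs, it stops almost surely and
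$$\Pr(|\hat\theta-\theta|\le\epsilon)\ge1-\delta .$$
Its *cost on $P$* is its expected total compute. All our bounds use the function
$$\Psi(h)=\Big(\frac{h^2}{\epsilon^2}+\frac1\epsilon\Big)\log\frac1\delta .$$
Independent runs cost order $\Psi(\sigma)$. Throughout, $C$ denotes an absolute constant, and $\asymp$ means equality up to absolute constants.

### 2.2 Measuring Seed Variation

Let $\mathcal F_t$ be generated by the first $t$ steps. Define the *value* of a checkpoint and the variance added by a step as
$$M_t=\mathbb E[Y\mid\mathcal F_t],\qquad v_t=\operatorname{Var}(M_t\mid\mathcal F_{t-1}).$$
The kernels define these functions at every checkpoint. Orthogonality of martingale increments gives
$$\mathbb E\Big[\sum_{s>t}v_s\,\Big|\,\mathcal F_t\Big]=\operatorname{Var}(Y\mid\mathcal F_t)\le\tfrac14. \tag{1}$$

We group steps by the cost that remains. For $j\ge0$, let $t_j$ be the first time with $c_{t_j}\le4^{-j}$. *Phase $j$* consists of the steps $t_j<t\le t_{j+1}$, and may be empty. Let $V_j$ be the sum of $v_t$ over phase $j$. Define
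$$H_1=\sum_j2^{-j}\sqrt{\mathbb EV_j},\qquad H_2=\sum_j2^{-j}\,\mathbb E\sqrt{V_j},\qquad H_3=\sum_t\sqrt{d_t}\;\mathbb E\sqrt{v_t}.$$
The Cauchy–Schwarz and Jensen inequalities give $H_3\le H_2\le H_1\le2\sigma$.

The weights discount randomness that is cheap to redraw. Taking the square root inside the expectation also discounts randomness that is confined to a few checkpoints. The quantity $H_2$ is a weighted form of the martingale Hardy norm $h_1$.

## 3 Estimation Using Multiple Checkpoints

### 3.1 Experimental Designs and Their Cost

We consider three classes of strategies, each contained in the next.

**Design 1: Scores Only.** Every run or fork is carried to time $T$, and the strategy sees only its score. Requiring completion loses nothing here, since an unfinished run reveals nothing.

**Design 2: Complete Runs.** Every run or fork is carried to time $T$, and the strategy may inspect all of its checkpoints.

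**Design 3: Unrestricted.** The strategy may execute one step at a time, inspect every checkpoint, and abandon runs.

Let $\mathrm{OPT}_i(P)$ be the infimum of the cost on $P$ over valid strategies in Design $i$. The competing strategies may be tailored to $P$, provided they remain valid on other procedures.

**Theorem 1.** *For every procedure $P$,*
$$\mathrm{OPT}_2(P)\asymp\Psi(H_2)\qquad\text{and}\qquad\mathrm{OPT}_3(P)\asymp\Psi(H_3).$$

The proof is in Appendix B. Forking can therefore reduce a cost of order $\epsilon^{-2}$ to order $\epsilon^{-1}$, but no further. Independent runs are optimal up to constants exactly when $\sigma^2$ is at most of order $H_3^2+\epsilon$.

The strategies attaining Theorem 1 use knowledge of $P$. We next ask what is possible without it.

### 3.2 Strategies That Use Only Scores

**Pre-training and Fine-tuning.** Take $T=2$, with fine-tuning cost $d_2=c\le1/2$. Then $v_1$ is the variance of the expected score across pre-training seeds, and $v_2$ is the variance across fine-tuning seeds at a given checkpoint. Theorem 1 becomes
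$$\mathrm{OPT}_3(P)\asymp\Big(\frac{v_1+c\,(\mathbb E\sqrt{v_2})^2}{\epsilon^2}+\frac1\epsilon\Big)\log\frac1\delta .$$
Our strategy measures each checkpoint's variability on a pilot batch. It then fine-tunes the more variable checkpoints more often.

**Theorem 2.** *In this setting, let $R=\max\{1,(c^2/\epsilon)^{1/3}\}$.*

*(a) One valid strategy in Design 1, depending only on $c,\epsilon,\delta$, costs at most $CR\cdot\mathrm{OPT}_3(P)$ on every procedure $P$.*

*(b) For all $c,\epsilon,\delta$, some procedure has $\mathrm{OPT}_1(P)\ge C^{-1}R\cdot\mathrm{OPT}_3(P)$.*

The strategy and proof are in Appendix C. When $c^2\le\epsilon$, full knowledge of the procedure and access to the weights are together worth only a constant factor.

**Multi-Fork.** We now allow any number of steps. Let $J$ be the smallest integer with $4^{-J}\le\epsilon$. For this construction, merge all phases from $J$ onward by setting $t_{J+1}=T$.

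A *forest* is specified by powers of two $n_0,\dots,n_J$ with $n_j\ge2n_{j-1}$, where $n_{-1}=1$. At time $t_j$, each of the $n_{j-1}$ current runs is split into $n_j/n_{j-1}$ independent continuations. The resulting $n_j$ checkpoints at time $t_{j+1}$ form *level $j$*. A split at time $T$ just copies a score, at no cost.

A forest also estimates the variance of each phase. For a node $w$ at level $j<J$, divide its children into two equal groups, and let $A_w$ and $B_w$ be the mean scores below the two groups. At level $J$, let both equal the score of $w$. Pair each node with a sibling, and set
$$\hat u_j=\max\Big\{0,\ \frac1{n_j}\sum_{\text{pairs }\{w,w'\}}(A_w-A_{w'})(B_w-B_{w'})\Big\}. \tag{2}$$

Multi-Fork starts with all $\hat u_j=0$ and runs rounds at precisions $\rho=1/2,1/4,\dots$:

1. Compute $a_j=\sqrt{\hat u_j+\rho}$, then $G=\sum_{j\le J}2^{-j}a_j$ and $m_j=2^ja_jG/\rho^2$.
2. Grow a new forest, taking $n_j$ to be the smallest power of two that is at least $\max\{m_j,2n_{j-1}\}$.
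3. If $\rho\le\epsilon/24$, return the forest's mean score. Otherwise update the $\hat u_j$ by (2).

The final estimate is the median of $r$ independent repetitions, where $r$ is the smallest odd integer at least $8\log(1/\delta)$. Appendix A gives code for one repetition.

**Theorem 3.** *Multi-Fork is valid and costs at most $C\,\Psi(H_1)$ on every procedure. Moreover:*

*(a) If $\mathbb EV_j^2\le K(\mathbb EV_j)^2$ for all $j$, with $K\ge1$, its cost is at most $CK\cdot\mathrm{OPT}_2(P)$.*

*(b) For every $P$ there is a procedure $P'$, with no larger $\mathbb EV_j$ in any phase, such that $\mathrm{OPT}_2(P')\ge C^{-1}\Psi(H_1(P))$.*

Part (b) shows that no better guarantee is possible in terms of the phase variances. The proof, in Appendix D, rests on one observation. A forest that estimates $\theta$ to precision $\rho$ also estimates the phase variances well enough to design a forest for precision $\rho/2$.

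**Yes/No Outcomes (Design 1, continued).** Many findings are binary, such as whether fine-tuning diverges or whether a model passes a test. A strategy can concentrate its forks near the runs where the event occurred. The next result limits what this achieves.

**Theorem 4.** *Let $P$ be any procedure with $Y\in\{0,1\}$. Every valid strategy in Design 1 completes, in expectation on $P$, at least*
$$\frac{\theta(1-\theta)}{C\,\epsilon^2}\log\frac1\delta$$
*runs, counting forks as runs.*

The proof is in Appendix E. The bound holds for each procedure separately, for arbitrarily rare events, and for strategies tailored to $P$.

For two steps and a binary score, Theorems 1, 3 and 4 together give $\mathrm{OPT}_1(P)\asymp\Psi\big(\sqrt{v_1+c\,\theta(1-\theta)}\big)$ at every precision, and Multi-Fork attains it.

## 4 Application: Budgeting a Replication Study

### 4.1 Repeated Fine-tuning

Sellam et al. (2022) study an intervention that adds 50,000 steps to a checkpoint trained for two million. A paired comparison of this kind fits our setting, with the rescaled difference in performance as the score. Counting only these steps gives $c\approx0.024$, so $R=1$ whenever $\epsilon\ge6\times10^{-4}$.

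It is common to fine-tune every checkpoint equally often, and this can be far from optimal. Suppose a fraction $p$ of checkpoints are unstable and score $0$ or $1$ with equal probability, while the others always score $1/2$. Take $c=\epsilon^{1/2}$ and $p=\epsilon^{1/4}$, and fix $\delta$. The orders of compute are as follows, where the first two rows give the cost of an average with standard error $\epsilon$.

| Experiment | Compute |
|---|---|
| Independent runs | $p/\epsilon^2=\epsilon^{-7/4}$ |
| Equal fine-tuning of all checkpoints | $cp/\epsilon^2=\epsilon^{-5/4}$ |
| Theorem 2 | $cp^2/\epsilon^2+1/\epsilon\asymp\epsilon^{-1}$ |

### 4.2 Forking During Pre-training

Let $d_t=1/T$. The benefit of forking depends on when the score is decided.

- If $v_t=\sigma^2/T$ throughout training, then $H_3=\sigma$. Independent runs are optimal up to constants in every design.
- If only the last $k$ steps add variance, then $H_1\le C\sigma\sqrt{k/T}$. Multi-Fork obtains this saving without being told $k$.
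- If only the initialization adds variance, then $H_2=\sigma$ and $H_3=\sigma/\sqrt T$. A substantial saving requires inspecting early checkpoints and abandoning runs.

## 5 Conclusion

We have determined the compute needed to estimate the expected score of a training procedure when runs can be forked, and identified settings where final scores alone suffice to attain it.

The results have several limits. The constants are not optimized, and we report no experiments. Forks use fresh randomness, so coupled or antithetic seeds are not covered. Uncertainty from a shared finite test set must be assessed separately, for example with the Multi-Bootstrap. For general procedures we place $\mathrm{OPT}_1$ between the orders $\Psi(H_2)$ and $\Psi(H_1)$, and its exact order remains open.

## A Minimal Implementation of Multi-Fork

The function `grow(n)` trains a new forest with level sizes `n` and returns its scores in depth-first order.

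```python
import numpy as np

def multifork_once(grow, eps):
    J = int(np.ceil(np.log2(1 / eps) / 2))
    w = 0.5 ** np.arange(J + 1)
    u, rho = np.zeros(J + 1), 0.5
    while True:
        a = np.sqrt(u + rho)
        n = [1]
        for m in a * (w @ a) / (w * rho**2):
            n.append(max(2 * n[-1], 2 ** int(np.ceil(np.log2(m)))))
        n = n[1:]
        y = grow(n)
        if rho <= eps / 24:
            return y.mean()
        for j in range(J + 1):
            z = y.reshape(n[j] // 2, 2, 2 if j < J else 1, -1).mean(axis=3)
            d = z[:, 0] - z[:, 1]
            u[j] = max(0.0, (d[:, 0] * d[:, -1]).mean() / 2)
        rho /= 2
```

## B Proof of Theorem 1

The proof has four steps. The first two give the lower bounds, by constructing procedures that have a different mean but are hard to distinguish from $P$ at any checkpoint. The last two construct strategies.

We use two lemmas, proved afterward. The first is the standard change-of-measure inequality (see Kaufmann et al., 2016). It allows us to record more than the strategy sees.

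**Lemma 1.** *Suppose $|\theta(P)-\theta(Q)|>2\epsilon$. Run a valid strategy and record a sequence of observations that includes everything it sees. Let $D_i$ be the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$ between the conditional laws of observation $i$, given the earlier observations and the strategy's own randomness. Then*
$$\mathbb E_P\sum_iD_i\ge\tfrac13\log(1/\delta).$$

The second turns unbiased estimates into a valid strategy by checking their variance, in the manner of Dagum et al. (2000).

**Lemma 2.** *Suppose that for each $g\ge\sqrt\epsilon$ an experiment returns $Z_g\in[-4,4]$, with $\mathbb EZ_g=\theta$ on every procedure. There is a valid strategy, using only independent copies of these experiments, with the following property. If on $P$, for some $A,H$ and all $g\ge\sqrt\epsilon$,*
$$\operatorname{cost}(Z_g)\le A(1+H/g)\qquad\text{and}\qquad\operatorname{Var}Z_g\le H^2+3Hg,$$
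*then the strategy costs at most $CA\,\Psi(H)$ on $P$. The strategy does not depend on $A$ or $H$.*

**Step 1: The term $1/\epsilon$.** By symmetry, assume $\theta\le1/2$. Choose a state $x^\dagger$ that $P$ visits with probability zero. Define $Q$ by sending step $t$ to $x^\dagger$ with probability $5\epsilon d_t$, and otherwise using $P_t$. Runs that visit $x^\dagger$ receive score $1$. Since $\epsilon\le1/20$,
$$\theta(Q)-\theta\ge\tfrac12(1-e^{-5\epsilon})>2\epsilon .$$
Each execution of step $t$ has divergence $-\log(1-5\epsilon d_t)\le7\epsilon d_t$. By Lemma 1, every valid strategy costs at least $\log(1/\delta)/(21\epsilon)$.

**Step 2: The term $H^2/\epsilon^2$.** We treat both designs together by dividing the steps into weighted blocks. In Design 2 the blocks are the phases, with weights $w_B=2^{-j}$. In Design 3 they are single steps, with weights $w_B=\sqrt{d_t}$. Put $V_B=\sum_{t\in B}v_t$. In either case the relevant norm is
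$$H=\sum_Bw_B\,\mathbb E\sqrt{V_B},\qquad\text{with}\qquad\sum_Bw_B^2\le\tfrac43 .$$
Step 1 suffices if $H^2\le32\epsilon$. So assume $H^2>32\epsilon$, and let $\gamma=8\epsilon/H$.

Define
$$\Lambda_B=\min\Big\{\frac12,\frac{\gamma w_B}{\sqrt{V_B}}\Big\},\qquad \lambda_t=\mathbb E[\Lambda_B\mid\mathcal F_{t-1}]\quad(t\in B).$$
This choice adapts the test function used in the duality between martingale Hardy and BMO spaces (Garsia, 1973; Herz, 1974). Let $Q$ have the same score function as $P$, and kernels
$$\frac{dQ_t}{dP_t}=1+\lambda_t(M_t-M_{t-1}).$$
These densities lie in $[1/2,3/2]$ and have conditional mean one.

*Divergence.* We have $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, so step $t$ has divergence at most $\lambda_t^2v_t$. In Design 3, $\lambda_t=\Lambda_B$, and this is at most $\gamma^2d_t$.

For $s\in B$, Jensen's inequality and the $\mathcal F_{s-1}$-measurability of $v_s$ give $\lambda_s^2v_s\le\mathbb E[\Lambda_B^2v_s\mid\mathcal F_{s-1}]$. Also $\Lambda_B^2V_B\le\gamma^2w_B^2$. Therefore a complete continuation from any checkpoint at time $t$ has divergence at most
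$$\mathbb E\Big[\sum_{s>t}\lambda_s^2v_s\,\Big|\,\mathcal F_t\Big]\le\gamma^2\sum_{B:\,B\cap(t,T]\neq\emptyset}w_B^2. \tag{3}$$
In Design 2, if step $t+1$ lies in phase $j$, then $c_t>4^{-j-1}$. Hence (3) is at most $\frac43\gamma^24^{-j}\le6\gamma^2c_t$. In both designs, the divergence of each operation is at most $6\gamma^2$ times its cost.

*Change in the mean.* Let $L_t$ be the likelihood ratio of $Q$ to $P$ on $\mathcal F_t$. Under $Q$, the increment $M_t-M_{t-1}$ has conditional mean $\lambda_tv_t$. Thus
$$\theta(Q)-\theta=\mathbb E_P\sum_tL_{t-1}\lambda_tv_t. \tag{4}$$
Using $\min\{V/2,b\sqrt V\}\ge b\sqrt V-b^2/2$, we obtain
$$\mathbb E_P\sum_t\lambda_tv_t=\sum_B\mathbb E[\Lambda_BV_B]\ge\gamma H-\tfrac23\gamma^2 .$$

It remains to handle the factor $L_{t-1}$ in (4). Let $\tau$ be the first time with $L_\tau<1/2$, or infinity if there is none. The function $\varphi(x)=x-1-\log x$ is nonnegative and convex, and exceeds $0.19$ on $(0,1/2]$. By (3), $\mathbb E_P\varphi(L_T)\le\frac43\gamma^2$. Doob's maximal inequality gives $P(\tau<\infty)\le8\gamma^2$. By (1) and $\lambda_t\le1/2$,
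$$\mathbb E_P\sum_{t>\tau}\lambda_tv_t\le\tfrac18P(\tau<\infty)\le\gamma^2 .$$
All terms in (4) are nonnegative, and $L_{t-1}\ge1/2$ for $t\le\tau$. Consequently,
$$\theta(Q)-\theta\ge\tfrac12\big(\gamma H-\tfrac53\gamma^2\big)\ge4\epsilon-\frac{64\epsilon^2}{H^2}>2\epsilon .$$
Lemma 1 now bounds the cost below by $\log(1/\delta)/(18\gamma^2)$. Together with Step 1, this proves both lower bounds.

**Step 3: The upper bound in Design 2.** Compute the functions $v_t$ from $P$, and use them whichever procedure is actually run. For $t$ in phase $j$, let
$$V_j(t)=\sum_{t_j<s\le t}v_s,\qquad h_t=2^j\sqrt{V_j(t)} .$$
Put $N_0=1$, and let $N_t$ be the smallest power of two that is at least $\max\{1,h_1/g,\dots,h_t/g\}$. It is determined by the checkpoint at time $t-1$.

Starting from the empty checkpoint, give every checkpoint at time $t-1$ exactly $N_t/N_{t-1}$ independent continuations. This tree can be grown one complete run at a time. Let $Z_g$ be the sum of $Y/N_T$ over its leaves.

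The leaf weights sum to one, so $Z_g\in[0,1]$. On any procedure, induction on $t$ shows that for every nonnegative function $\psi$ of a checkpoint,
$$\mathbb E\sum_{\text{nodes at time }t}\psi=\mathbb E[N_t\psi], \tag{5}$$
where the right side refers to a single run. In particular, $Z_g$ is always unbiased.

On $P$, the sums of $M_t/N_t$ over nodes at time $t$ form a martingale. By (5) and the conditional independence of continuations,
$$\operatorname{Var}Z_g=\mathbb E\sum_t\frac{v_t}{N_t}\le g\sum_j2^{-j}\,\mathbb E\sum_{t\in\text{phase }j}\frac{v_t}{\sqrt{V_j(t)}}\le2gH_2 .$$
Here $0/0=0$, and the last step uses $v_t/\sqrt{V_j(t)}\le2\big(\sqrt{V_j(t)}-\sqrt{V_j(t-1)}\big)$.

During phase $j$ we have $N_t\le2+2\sum_{i\le j}2^i\sqrt{V_i}/g$, and the step costs sum to at most $4^{-j}$. Therefore
$$\operatorname{cost}(Z_g)=\sum_td_t\,\mathbb EN_t\le2+\frac2g\sum_j4^{-j}\sum_{i\le j}2^i\,\mathbb E\sqrt{V_i}\le2+\frac{3H_2}g .$$
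Lemma 2 applies with $H=H_2$.

**Step 4: The upper bound in Design 3.** We use a stopped martingale control variate (compare Henderson & Glynn, 2002). Compute the functions $M_t$ and $v_t$ from $P$.

Make one complete run, with score $Y$. From its checkpoint at time $t-1$, make
$$k_t=1+\big\lfloor\sqrt{v_t/d_t}\,/g\big\rfloor$$
additional continuations of one step each. Let $\Delta_t$ be the average of $M_t-M_{t-1}$ over them, and put $S_t=\sum_{s\le t}\Delta_s$. Let $\tau$ be the first time with $|S_\tau|>1$, or $T$ if there is none. With $M_\tau$ evaluated on the complete run, return
$$Z_g=M_0+S_\tau+Y-M_\tau .$$

Since $|\Delta_t|\le1$, we have $|Z_g|\le4$. On any procedure, $\Delta_t$ has the same conditional mean as the increment $M_t-M_{t-1}$ of the complete run. So $M_0+S_t-M_t$ is a martingale starting at zero, and $Z_g$ is unbiased.

On $P$, the process $S_t$ is itself a martingale, with $\mathbb ES_T^2=\mathbb E\sum_tv_t/k_t\le gH_3$. Orthogonality, (1) and Doob's inequality give
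$$\operatorname{Var}Z_g\le\mathbb ES_\tau^2+\tfrac14\Pr(\tau<T)\le\tfrac54gH_3 .$$
The cost is at most $2+H_3/g$. Lemma 2 applies with $H=H_3$. ∎

### B.1 Proof of Lemma 1

Let $E_n$ be the event that the strategy stops within $n$ observations and $|\hat\theta-\theta(P)|\le\epsilon$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. The chain rule and data processing give
$$\mathbb E_P\sum_iD_i\ge\mathrm{kl}\big(P(E_n),Q(E_n)\big).$$
Validity implies $\lim_nP(E_n)\ge1-\delta$ and $Q(E_n)\le\delta$. The left side is therefore at least $(1-2\delta)\log\frac{1-\delta}\delta$. For $\delta\le1/4$, this is at least $\frac13\log(1/\delta)$. ∎

### B.2 Proof of Lemma 2

In round $i=0,1,\dots$, take $g=2^i\sqrt\epsilon$ and $n=\lceil512g^2/\epsilon^2\rceil$. Let $\hat s$ be the mean of $(Z_g-Z_g')^2/2$ over $n$ independent pairs. If $\hat s\le g^2$, return the mean of $n$ new copies of $Z_g$. Otherwise continue. Since $\hat s\le32$, the process always stops.

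*Validity.* Write $s=\operatorname{Var}Z_g$. Then $\mathbb E\hat s=s$ and $\operatorname{Var}\hat s\le32s/n$. Chebyshev's inequality bounds each of the following by $64/(ng^2)\le16^{-i}/8$:

- the probability of stopping in round $i$ when $s\ge2g^2$;
- the probability of continuing past round $i$ when $s\le g^2/2$.

If the process stops with $s<2g^2$, its error exceeds $\epsilon$ with probability at most $1/256$. The total error probability is thus at most $2/15+1/256<1/4$. By Hoeffding's inequality, the median of an odd number $r\ge8\log(1/\delta)$ of repetitions is valid.

*Cost.* A round costs at most $CA(g^2+Hg)/\epsilon^2$. Once $g\ge8H$, we have $s\le g^2/2$. From then on, each round is followed by another with probability at most $1/8$, while the cost bound grows by a factor of at most $4$. The first such round has $g\le\max\{16H,\sqrt\epsilon\}$. Summing the geometric series before and after it gives $CA(H^2+\epsilon)/\epsilon^2$ per repetition. ∎

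## C Proof of Theorem 2

Put $H=\sqrt{v_1}+\sqrt c\,\mathbb E\sqrt{v_2}$. Since $c\le1/2$, we have $H_3\le H\le\sqrt2H_3$.

**Step 1: The strategy.** Let $k=\lceil(c\epsilon)^{-1/3}\rceil$. For $g\ge\sqrt\epsilon$, define $Z_g$ as follows.

1. Make one complete run and keep its pre-trained checkpoint.
2. Fine-tune that checkpoint $2k$ times. Let $\hat v$ be the mean of $(Y-Y')^2/2$ over the $k$ pairs.
3. Fine-tune it another $N=k+\lceil\sqrt{\hat v/c}\,/g\rceil$ times, and return the mean of these last scores.

This estimate is unbiased and lies in $[0,1]$. Given the checkpoint, $\hat v$ has mean $v_2$, so $\mathbb E\sqrt{\hat v}\le\mathbb E\sqrt{v_2}$. Hence
$$\operatorname{cost}(Z_g)\le1+c(3k+1)+H/g\le8R\,(1+H/g).$$

For the variance, condition on a checkpoint with $v_2>0$. The terms defining $\hat v$ lie in $[0,1/2]$, so $\hat v$ has variance at most $v_2/(2k)$. By Chebyshev's inequality,
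$$\Pr(\hat v<v_2/2\mid X_1)\le\min\Big\{1,\frac2{kv_2}\Big\}\le\sqrt{\frac2{kv_2}} .$$
On this event $v_2/N\le v_2/k$, and off it $v_2/N\le g\sqrt{2cv_2}$. Since $k^{-3/2}\le\sqrt{c\epsilon}\le g\sqrt c$,
$$\mathbb E[v_2/N\mid X_1]\le\sqrt{2v_2}\,k^{-3/2}+g\sqrt{2cv_2}\le3g\sqrt{cv_2}.$$
Therefore $\operatorname{Var}Z_g=v_1+\mathbb E[v_2/N]\le H^2+3Hg$. Lemma 2 gives a valid strategy of cost at most $CR\,\Psi(H)$. Part (a) follows from Theorem 1.

**Step 2: A matching example.** Part (b) is immediate if $R<2$. Otherwise $\epsilon=c^2/R^3$.

Consider the following procedure. With probability $1/R$, the pre-trained checkpoint has Bernoulli scores with mean $c/R$. Otherwise its score is always zero. Then $\theta=c/R^2\le1/2$, and
$$v_1\le c^2/R^3=\epsilon,\qquad c\,(\mathbb E\sqrt{v_2})^2\le c^2/R^3=\epsilon .$$
Theorem 1 gives $\mathrm{OPT}_3(P)\le C\log(1/\delta)/\epsilon$. Every completed run or fork costs at least $c$, so Theorem 4 gives
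$$\mathrm{OPT}_1(P)\ge\frac{c\,\theta}{C\epsilon^2}\log\frac1\delta=\frac R{C\epsilon}\log\frac1\delta .\qquad∎$$

## D Proof of Theorem 3

For $j<J$ let $u_j=\mathbb EV_j$, and let $u_J=\sum_{i\ge J}\mathbb EV_i$. Then
$$\sum_{j\le J}2^{-j}\sqrt{u_j}\le H_1+\sqrt\epsilon. \tag{6}$$
A forest with fixed level sizes costs at most $\sum_j4^{-j}n_j$. Its mean score is unbiased. Expanding that mean into martingale increments, level by level, shows that its variance is
$$e=\sum_{j\le J}u_j/n_j .$$
We measure the error of the variance estimates by
$$\xi_j=\big(|\hat u_j-u_j|-u_j/2\big)_+,\qquad\xi=\sum_{j\le J}2^{-j}\xi_j .$$

**Lemma 3.** *For a forest with fixed level sizes, the estimates (2) satisfy $\mathbb E\xi\le2\sqrt{2e}+1/n_0$.*

**Step 1: Precision.** We show by induction that in the round with precision $\rho$, the incoming estimates satisfy $\mathbb E\xi\le70\rho$ and the new forest satisfies $\mathbb Ee\le144\rho^2$. In the first round $\xi\le1/8$, so the first bound holds.

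We have $u_j\le2a_j^2+2\xi_j$ and $a_jG\ge\rho$. Hence
$$e\le\sum_j\frac{u_j}{m_j}\le\rho^2\sum_j2^{-j}\,\frac{2a_j^2+2\xi_j}{a_jG}\le2\rho^2+2\rho\xi .$$
So the first bound implies the second.

The new forest has $n_0\ge m_0\ge1/\rho$. Applying Lemma 3 conditionally on its level sizes, and then Jensen's inequality, shows that the outgoing estimates satisfy
$$\mathbb E\xi\le(2\sqrt{288}+1)\rho\le70\,(\rho/2).$$
This completes the induction.

In the last round, the mean squared error is at most $144\rho^2\le\epsilon^2/4$. One repetition therefore fails with probability at most $1/4$, and the median is valid by Hoeffding's inequality.

**Step 2: Cost.** We have $n_0\le2m_0$ and $n_j\le\max\{2m_j,2n_{j-1}\}$, so $n_j\le2\sum_{i\le j}2^{j-i}m_i$. A round therefore costs at most
$$4\sum_j4^{-j}m_j=4G^2/\rho^2 .$$
Since $a_j^2\le\frac32u_j+\xi_j+\rho$, inequality (6) and Cauchy–Schwarz give
$$G\le\sqrt{3/2}\,(H_1+\sqrt\epsilon)+\sqrt{2\xi}+2\sqrt\rho .$$
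Thus $\mathbb EG^2\le C(H_1^2+\epsilon+\rho)$. Summing over dyadic $\rho\ge\epsilon/48$ and over the repetitions gives total cost at most $C\,\Psi(H_1)$.

**Step 3: Optimality.** Hölder's inequality gives $\mathbb EV_j\le(\mathbb E\sqrt{V_j})^{2/3}(\mathbb EV_j^2)^{1/3}$. Under the assumption of (a), it follows that $H_1\le\sqrt K\,H_2$. Theorem 1 then proves (a).

For (b), use the original, unmerged phases. Start a random walk at $1/2$. At the first step of each nonempty phase $j$, add $\pm\frac14\sqrt{\mathbb EV_j}$ with equal probabilities, unless the walk has already left $[1/4,3/4]$. Each increment has size at most $1/8$, so the walk stays in $[0,1]$. Let $P'$ use its final position as the score.

The phase variances of $P'$ are at most $\mathbb EV_j/16$, and their sum is at most $1/64$. By Kolmogorov's inequality, the walk stays in $[1/4,3/4]$ with probability at least $3/4$. Hence $H_2(P')\ge\frac3{16}H_1(P)$, and Theorem 1 proves (b). ∎

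### D.1 Proof of Lemma 3

For a checkpoint $x$ at time $t_j$, let $u_j(x)=\operatorname{Var}(M_{t_{j+1}}\mid x)$. Let $\bar u_j$ be its average over the parents of level $j$. Write $\tilde u_j$ for (2) before truncation at zero.

Condition on these parents. The $n_j/2$ products in (2) are then independent, and a pair with parent $x$ has mean $2u_j(x)$. Thus $\tilde u_j$ has conditional mean $\bar u_j$.

Since $|B_w-B_{w'}|\le1$, the unconditional second moment of a product is at most
$$\mathbb E(A_w-A_{w'})^2=2\Big(u_j+2n_j\sum_{i>j}\frac{u_i}{n_i}\Big)\le4n_je .$$
It follows that $\mathbb E(\tilde u_j-\bar u_j)^2\le2e$.

For $j\ge1$, grouping the parents by their level-$0$ ancestors writes $\bar u_j$ as the mean of $n_0$ independent variables in $[0,1]$, each with mean $u_j$. So $\operatorname{Var}\bar u_j\le u_j/n_0$. This also holds for $j=0$, where $\bar u_0=u_0$. The inequality $(y-u/2)_+\le y^2/(2u)$ now gives
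$$\mathbb E\big(|\bar u_j-u_j|-u_j/2\big)_+\le\frac1{2n_0},$$
with the left side equal to zero if $u_j=0$.

Truncation at zero can only reduce the error, so $\mathbb E\xi_j\le\sqrt{2e}+1/(2n_0)$. Summing with weights $2^{-j}$ proves the lemma. ∎

## E Proof of Theorem 4

By symmetry, assume $\theta\le1/2$. If $\theta<28\epsilon$, the result follows from Step 1 of Appendix B, since each run costs at most one. So assume $\eta=7\epsilon/\theta\le1/4$. Let $N$ be the number of completed runs, and call a score of $1$ a *success*.

We construct a procedure $Q$ with $\theta(Q)-\theta>2\epsilon$, and a record of the experiment with total divergence at most $272\,\eta^2\theta\,\mathbb E_PN$. Lemma 1 then gives the theorem. Recording every checkpoint could give divergence of order $\eta^2$ per run, which is too large when $\theta$ is small. We therefore record only selected paths.

We will use the following consequence of $e^y-1-y\le y^2$ for $|y|\le1$. If two equivalent laws have likelihood ratio $L=dQ/dP$ with $|\log L|\le1$, then
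$$\mathrm{KL}(P\|Q)\le\mathbb E_P(\log L)^2. \tag{7}$$

**Step 1: The alternative procedure.** Call a checkpoint *hot* if $M_s\ge2\theta$ at some time in its history, including the present, and *cold* otherwise. Let $E$ be the event that a run becomes hot. Every successful run belongs to $E$, and Doob's inequality gives $P(E)\le1/2$.

Let $Q$ have density proportional to $1+\eta\mathbf 1_E$ with respect to $P$. Then
$$\theta(Q)=\frac{(1+\eta)\theta}{1+\eta P(E)}\ge(1+\eta/3)\,\theta>\theta+2\epsilon .$$
From any checkpoint $x$, the likelihood ratio of a complete continuation is
$$\frac{1+\eta\mathbf 1_E}{1+\eta P(E\mid x)}\in[e^{-\eta},e^\eta]. \tag{8}$$
From a hot checkpoint, the two procedures are identical.

If $\theta>1/16$, record everything. By (7) and (8), each run has divergence at most $\eta^2\le16\eta^2\theta$, as required. From now on assume $\theta\le1/16$, and put
$$k=\lfloor1/(16\theta)\rfloor\ge1/(32\theta).$$

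Consider a fixed tree shape $b$ of complete continuations from a checkpoint $x$. Let $z_P(x,b)$ and $z_Q(x,b)$ be the probabilities that all its leaves score zero.

**Lemma 4.** *If $b$ has $\ell\le k$ leaves, then*
$$e^{-8\eta\theta\ell}z_P(x,b)\le z_Q(x,b)\le e^{8\eta\theta\ell}z_P(x,b).$$
*If $x$ is cold, then also $z_P(x,b)\ge7/8$.*

**Step 2: What is recorded.** We record all scores. We also *expose* some checkpoints by recording their states. The exposed set is closed under taking ancestors, and initially contains only the empty checkpoint.

The unexposed nodes form connected subtrees, which we call *pieces*. Each piece hangs from an exposed checkpoint, its *base*. A new run extends an existing piece, or starts a new piece if it is forked from an exposed checkpoint. After each run we apply two rules.

1. If the run succeeded, expose its whole path.
2. If it failed and its piece now has $k$ leaves, expose one path through that piece, always descending to a child with the most leaves. Ties are broken in a fixed order.

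The second rule uses the heavy path of Sleator & Tarjan (1983). It breaks the piece into pieces with at most $k/2$ leaves each. Between runs, every piece therefore has fewer than $k$ leaves, all with score zero.

Given the record, the pieces are independent under either procedure. Each has the law of a tree of its shape, grown from its base and conditioned on having no success. This follows by induction. The strategy's choices and the choice of which path to expose depend only on the record, and subtrees hanging from a known path are conditionally independent.

To count applications of rule 2, consider the sum of $(\ell-k/2)_+$ over all pieces, where $\ell$ is the number of leaves in a piece. A run increases this sum by at most one. Rule 1 does not increase it, and rule 2 decreases it by $k/2$. Rule 2 is thus applied at most $2N/k\le64\theta N$ times.

**Step 3: The divergence.** Observations in a piece with a hot base have zero divergence. Consider a piece with cold base $x$ and current shape $b$, which is empty for a new piece.

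Treat the score of a new run, together with its path if it succeeds, as one observation. The conditional probability of success along a path $\pi$ from $x$ is
$$P(d\pi\mid x)\;Y(\pi)\;\frac{\prod_iz_P(x_i,b_i)}{z_P(x,b)}, \tag{9}$$
where the $(x_i,b_i)$ are the subtrees containing the old leaves that hang from $\pi$. The same formula holds for $Q$.

These subtrees have at most $k$ leaves in total, and $8\theta k\le1/2$. By (8) and Lemma 4, the log-likelihood ratio of (9) has absolute value at most $\eta+\eta/2+\eta/2=2\eta$.

Let $s_P$ and $s_Q$ be the conditional probabilities of success. Since $x$ is cold,
$$s_P\le\frac{2\theta}{7/8}\le\frac17,\qquad|s_Q-s_P|\le(e^{2\eta}-1)s_P\le3\eta s_P .$$
In particular $s_Q\le1/4$, so the log-likelihood ratio on failure has absolute value at most $4\eta s_P$. By (7), this observation has divergence at most
$$4\eta^2s_P+16\eta^2s_P^2\le7\eta^2s_P\le16\eta^2\theta .$$

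Treat each application of rule 2 as a separate observation. Its conditional law has the form (9), with $1-Y(\pi)$ in place of $Y(\pi)$ and with the product taken over the subtrees containing the other leaves. Its log-likelihood ratio is again bounded in absolute value by $2\eta$, so its divergence is at most $4\eta^2$.

Adding the two kinds of observations gives
$$\mathbb E_P\sum_iD_i\le(16+4\cdot64)\,\eta^2\theta\,\mathbb E_PN=272\,\eta^2\theta\,\mathbb E_PN .$$
Since $\eta^2\theta=49\epsilon^2/\theta$, Lemma 1 proves the theorem. ∎

### E.1 Proof of Lemma 4

We use induction on $\ell$. The claims are immediate when $\ell=0$ or $x$ is hot. If $x$ is cold, a union bound gives
$$1-z_P(x,b)\le2\theta\ell\le1/8 .$$

Order the leaves, and split the event that some leaf succeeds according to the first successful leaf. Condition on the path to that leaf. The earlier leaves lie in independent subtrees hanging from this path, with fewer than $\ell$ leaves in total.

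By (8) and the induction hypothesis, the probabilities of each such event under $P$ and $Q$ differ by a factor of at most $e^{\eta+8\eta\theta\ell}\le e^{3\eta/2}$. Summing over the leaves and using $\eta\le1/4$,
$$|z_Q-z_P|\le(e^{3\eta/2}-1)(1-z_P)\le4\eta\theta\ell\le1/16 .$$
Both $z_P$ and $z_Q$ therefore exceed $1/2$. It follows that $|\log z_Q-\log z_P|\le8\eta\theta\ell$. ∎
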